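\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\verts}{\mathcal{V}}
\newcommand{\wspc}{\mathcal{D}}
\newcommand{\hyb}{\mathcal{H}}
\newcommand{\attr}{\mathcal{A}}
\newcommand{\tspc}{\mathcal{T}}
\newcommand{\locost}{\mathcal{L}}
\newcommand{\etamax}{\tilde{\eta}_{\max}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\cl}{cl}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Conditional Convergence Theorem
for Timer-Based Coverage Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zegers, Phillips, and Hicks introduced an asynchronous sample-and-hold version of Lloyd's algorithm on a compact convex workspace.
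Assuming a Lipschitz bound on the Voronoi centroids and a maximum dwell-time condition, they proved that every maximal solution confined to a set $U$ achieves approximate coverage.
This note gives a short, self-contained proof that uses no invariance principle.
The dwell-time condition keeps each held input within $60^\circ$ of the direction to the current centroid, and one integration then gives convergence.
Under the same two assumptions, the proof covers solutions confined to a larger set $W$ and shows that their tracking errors tend to zero.
The enlargement matters: the argument also shows that no maximal solution remains in $U$, while an example shows that nonstationary solutions can remain in $W$.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
Lloyd's method for designing quantizers~\cite{Lloyd} rests on two comparisons.
For fixed representative points, the mean squared error is smallest when each input is assigned to its nearest representative.
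For a fixed assignment, it is smallest when each representative is the centroid of its cell.
Cort\'es, Mart\'inez, Karatas, and Bullo~\cite{Cortes} turned this method into a feedback law for mobile sensors, in which every agent steers toward the centroid of its Voronoi cell.

\subsection{Background}
An agent that measures only intermittently steers toward an outdated centroid, and its motion may increase the coverage cost.
The controllers of~\cite{Nowzari,Ajina,Rodriguez} manage this risk with state-dependent triggers.
Zegers, Phillips, and Hicks~\cite{ZPH} use only a countdown timer for each agent.
Their main result,~\cite[Theorem~1]{ZPH}, assumes that the centroids are Lipschitz and that the timers obey a maximum dwell-time condition.
It concerns maximal solutions that remain in a set $U$, on which every agent is in the workspace and at least a fixed distance from its centroid.
It asserts that these solutions converge to the set $\attr$ on which all such distances are at most a tolerance $\nu$.

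\subsection{Review of Prior Art}
The proof in~\cite{ZPH} is the only earlier one we know of.
It verifies that the hybrid system is nominally well-posed, and it obtains completeness from general results on hybrid systems.
It then differentiates the saturated feedback to bound the sample-and-hold error, and differentiates the cost by the Leibniz rule on moving Voronoi faces.
The resulting estimate shows only that the cost is nonincreasing.
The proof therefore ends with a precompactness argument, the hybrid invariance principle~\cite[Corollary~8.4]{Goebel}, and an analysis of the limiting set.

Our proof borrows several familiar ideas.
The formula for the derivative of the cost is classical~\cite{Du,Cortes}.
We derive it by the standard envelope argument from Lloyd's first comparison, which~\cite{Cortes} uses for discrete-time descent.
Measuring the effect of sampling relative to the current error is common in event-triggered control~\cite{Tabuada}.
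Passing from an angle bound to square summability follows Zoutendijk's argument for line-search methods~\cite[Section~3.2]{Nocedal}.
No result from these works is assumed below.

\subsection{Contributions}
We estimate the \emph{angle} between the held input and the tracking error, in place of the size of the sample-and-hold error.
This gives a rate of descent that can be integrated directly.
Under the Lipschitz bound and dwell-time condition of~\cite{ZPH}, with the same constants, we obtain
\begin{enumerate}
\item a proof of~\cite[Theorem~1]{ZPH} that needs only Gr\"onwall's inequality and the calculus of Lipschitz functions of time,
\item by the same proof, convergence of the errors to zero for maximal solutions confined to a set $W\supset U$, and
\item an explicit bound on how long a solution can stay in $U$.
\end{enumerate}
The whole proof consists of Lemmas~\ref{lem:complete} and~\ref{lem:angle} and the integration in Theorem~\ref{thm:main}.
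The third item shows that the confinement hypothesis of~\cite{ZPH} is never met, but the proof does not rely on this fact.

\section{Preliminaries}
\subsection{Notation}
The Euclidean norm, inner product, and closed unit ball are written $\|\cdot\|$, $\langle\cdot,\cdot\rangle$, and $\mathbb{B}^n$.
For $a\in\RR^n$ and $c>0$, put $\sat(a,c)\triangleq a/\max\{c,\|a\|\}$.
Range and closure are denoted by $\rge$ and $\cl$.

\subsection{Hybrid Systems}
We take only terminology from~\cite{Goebel}.
A solution $\phi(t,j)$ consists of flows and jumps, where $t$ is the elapsed time and $j$ counts the jumps.
It is \emph{maximal} if it cannot be extended.
It \emph{converges} to a set if its domain is unbounded and its distance to the set tends to zero as $t+j\to\infty$.

\section{Problem Formulation}
The setting is that of~\cite{ZPH}.
The workspace $\wspc\subset\RR^n$ is compact and convex, with diameter $d$ and nonempty interior (as is needed to define centroids).
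It carries a continuous density $\varphi>0$ of total mass $M$.
The agents $p\in\verts\triangleq\{1,\dots,N\}$ have positions $x_p$.
For $x=(x_p)_{p\in\verts}\in\wspc^N$, the Voronoi cell of agent $p$ is
\[
V_p(x)\triangleq\{z\in\wspc\colon \|x_p-z\|\le\|x_q-z\|\ \forall q\in\verts\}.
\]
It contains a neighborhood of $x_p$ in $\wspc$, so its mass $m_p\triangleq\int_{V_p(x)}\varphi(z)\,\dd z$ is positive.
Let $c_p(x)$ be its centroid with respect to $\varphi$.
The \emph{tracking error} is
\begin{equation}\label{eq:error}
e_p\triangleq c_p(x)-x_p=\frac1{m_p}\int_{V_p(x)}(z-x_p)\varphi(z)\,\dd z,
\end{equation}
so $\|e_p\|\le d$.
The locational cost is
\begin{equation}\label{eq:cost}
\locost(x)\triangleq\int_{\wspc}\min_{p\in\verts}\|x_p-z\|^2\varphi(z)\,\dd z\in[0,Md^2].
\end{equation}

Let $R(x)\subset\verts$ contain exactly one agent from each occupied position, so that $R(x)=\verts$ unless agents coincide.
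The cells indexed by $R(x)$ cover $\wspc$, and any two of them meet only within a hyperplane.
They therefore partition $\wspc$ up to a null set, and
\begin{equation}\label{eq:mass}
\sum_{p\in R(x)}m_p=M.
\end{equation}

\section{Hybrid System Modeling}
Fix $k_1,\nu,\etamax>0$, $\varepsilon\in(0,1)$, and $0<T_1^p\le T_2^p$ for $p\in\verts$.
Put
\[
\tilde\nu\triangleq(1-\varepsilon)\nu,\qquad
\gamma\triangleq\frac{\etamax\tilde\nu}{k_1^2},\qquad
T\triangleq\max_{p\in\verts}T_2^p .
\]
The system $\hyb$ of~\cite{ZPH} has state $\xi=(x,\eta,\tau)$, where $\eta_p\in\RR^n$ is the held input of agent $p$ and $\tau_p$ is its timer.
While $\tau\in\tspc\triangleq\prod_p[0,T_2^p]$, the state may flow according to
\[
\dot x_p=\eta_p,\qquad\dot\eta_p=0,\qquad\dot\tau_p=-1\qquad(p\in\verts).
\]
When $\tau_p=0$, it may jump according to
\begin{equation}\label{eq:jump}
\eta_p^+=k_1\sat(e_p,\tilde\nu),\qquad\tau_p^+\in[T_1^p,T_2^p],
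\end{equation}
with all other components unchanged.
Such a jump is an \emph{event} of agent $p$.
Positions do not jump, so we write $x(t)$ and $e_p(t)$ along a solution.
We also write $\eta_p(t)$ at \emph{non-event times}, that is, when no agent has an event.

Let $v\triangleq\max_q\|\eta_q\|$ be the speed of the fastest agent, let $K\triangleq\wspc^N\times(k_1\mathbb{B}^n)^N\times\tspc$, and define
\begin{align*}
\attr&\triangleq\{\xi\in K\colon\|e_p\|\le\nu\ \ \forall p\in\verts\},\\
U&\triangleq\{\xi\in K\colon\|e_p\|\ge\gamma k_1\ \ \forall p\in\verts\},\\
W&\triangleq\{\xi\in K\colon\|e_p\|\ge\gamma v\ \ \forall p\in\verts\}.
\end{align*}
The sets $\attr$ and $U$ are those of~\cite{ZPH}.
Since $v\le k_1$ on $K$, we have $U\subset W$.

\section{Completeness and Dwell-Time Analysis}
\begin{lemma}\label{lem:complete}
A solution of $\hyb$ has finitely many jumps in each bounded time interval.
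A maximal solution with range in $K$ is defined for all $t\ge0$.
\hfill$\triangle$
\end{lemma}
\begin{proof}
Events of agent $p$ are at least $T_1^p$ apart, which gives the first claim.
If $t$ were bounded along a maximal solution in $K$, there would thus be a last flow interval, possibly a single point.
The state is affine in $t$ on this interval, so it extends to the right endpoint with a value in the closed set $K$.
From there it can jump if some timer is zero, and it can flow otherwise.
This contradicts maximality.
\end{proof}

In~\cite{ZPH}, $L_p$ denotes a Lipschitz constant of $c_p$.
We need this property only along the solution under study.\footnote{It suffices that $c_p$ be $L_p$-Lipschitz on the configurations visited. This is weaker than a Lipschitz bound on all of $\wspc^N$, which fails, for example, on an interval: there the centroids jump when two agents pass each other.}
Our standing assumption is that each $t\mapsto c_p(x(t))$ is Lipschitz, with
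\begin{equation}\label{eq:lip}
\Big\|\frac{\dd}{\dd t}c_p(x(t))\Big\|\le L_p\|\dot x(t)\|\quad\text{for almost all }t.
\end{equation}
In our notation, the \emph{maximum dwell-time condition} of~\cite{ZPH} is
\begin{equation}\label{eq:dwell}
(L_p\sqrt N+1)\,T_2^p\le\gamma\qquad(p\in\verts).
\end{equation}
The next lemma shows that it keeps each held input long enough and well aimed.
Put $\beta\triangleq k_1/(3\max\{\tilde\nu,d\})$.

\begin{lemma}\label{lem:angle}
Assume~\eqref{eq:dwell}, and consider a solution with range in $W$ that satisfies~\eqref{eq:lip}.
For every $p\in\verts$ and at every non-event time $t>T$,
\begin{equation}\label{eq:angle}
\|\eta_p\|\ge\beta\|e_p\|,\qquad
2\langle e_p,\eta_p\rangle\ge\|e_p\|\,\|\eta_p\|.
\end{equation}
\hfill$\triangle$
\end{lemma}
\begin{proof}
By~\eqref{eq:lip}, \eqref{eq:dwell}, and the definition of $W$, almost everywhere
\begin{equation}\label{eq:relative}
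\|\dot e_p\|\le(L_p\sqrt N+1)\,v\le\frac{\gamma v}{T_2^p}\le\frac{\|e_p\|}{T_2^p}.
\end{equation}
Since $t>T$, agent $p$ has a latest event time $s<t$.
We have $t-s\le T_2^p$ and $\eta_p(t)=k_1\sat(e_p(s),\tilde\nu)$.
As $\exp(1)<3$, Gr\"onwall's inequality and~\eqref{eq:relative} give
\begin{equation}\label{eq:gronwall}
\|e_p(t)\|\le3\|e_p(u)\|\qquad\text{for all }u\in[s,t].
\end{equation}
Taking $u=s$ and using $\|e_p(s)\|\le d$ proves the first inequality in~\eqref{eq:angle}.

For the second, we may assume $e_p(t)\ne0$.
By~\eqref{eq:gronwall}, the unit vector $w\triangleq e_p/\|e_p\|$ is then defined and Lipschitz on $[s,t]$.
Its speed is at most $\|\dot e_p\|/\|e_p\|\le1/T_2^p$.
Hence $\|w(t)-w(s)\|\le1$, that is, $2\langle w(t),w(s)\rangle\ge1$.
This is the claim, because $e_p(t)$ has direction $w(t)$ and $\eta_p(t)$ has direction $w(s)$.
\end{proof}

\section{Convergence Analysis}
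The admissible initial set $\Phi$ of~\cite{ZPH} consists of the states in $K$ that have distinct positions and satisfy $\tau_p\ge T_1^p$ and $\|\eta_p-k_1\sat(e_p,\tilde\nu)\|\le\etamax$ for all $p$.
We need it only to state part~(b) below, which is~\cite[Theorem~1]{ZPH}.

\begin{theorem}\label{thm:main}
Assume the dwell-time condition~\eqref{eq:dwell}, and let $\phi$ be a maximal solution of $\hyb$ satisfying the Lipschitz bound~\eqref{eq:lip}.
\begin{enumerate}
\item[(a)] If $\rge\phi\subset W$, then $e_p(t)\to0$ for every $p\in\verts$, and $\phi$ lies in $\attr$ from some time on.
\item[(b)] In particular, if $\etamax\in(0,k_1)$, $\phi(0,0)\in\Phi$, and $\cl(\rge\phi)\subset U$, then $\phi$ converges to $\attr$.
\hfill$\triangle$
\end{enumerate}
\end{theorem}
\begin{proof}
Since $U\subset W$, it suffices to prove~(a).
By Lemma~\ref{lem:complete}, $\ell(t)\triangleq\locost(x(t))$ is defined for all $t\ge0$.
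It is Lipschitz, because every function $t\mapsto\|x_p(t)-z\|^2$ in~\eqref{eq:cost} is $2dk_1$-Lipschitz.
So almost every $t>T$ is a non-event time at which $\ell$ is differentiable.
Fix such a $t$, write $R=R(x(t))$, and freeze the cells at time $t$:
\[
g(u)\triangleq\sum_{p\in R}\int_{V_p(x(t))}\|x_p(u)-z\|^2\varphi(z)\,\dd z.
\]
Near $t$, the function $g$ is a polynomial in $u$.
By~\eqref{eq:cost}, $g\ge\ell$ with equality at $t$, so $\dot\ell(t)=\dot g(t)$.
Now~\eqref{eq:error} and Lemma~\ref{lem:angle} give
\begin{equation}\label{eq:descent}
\dot\ell=-2\sum_{p\in R}m_p\langle e_p,\eta_p\rangle
\le-\sum_{p\in R}m_p\|e_p\|\,\|\eta_p\|.
\end{equation}
By Lemma~\ref{lem:angle} and the definition of $W$, each product $\|e_p\|\,\|\eta_p\|$ is at least $\beta\gamma^2v^2$.
Thus $\dot\ell\le-M\beta\gamma^2v^2$ by~\eqref{eq:mass}.
Integrating and using $0\le\ell\le Md^2$, we obtain
\[
\int_T^\infty v(t)^2\,\dd t\le\frac{d^2}{\beta\gamma^2}.
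\]
Each value assigned to $\eta_p$ in~\eqref{eq:jump} is held for at least $T_1^p$, and $\|\eta_p\|\le v$.
These values are therefore square summable, so $\eta_p\to0$.
Hence $\|e_p\|\le\|\eta_p\|/\beta\to0$ along non-event times, and along all times by continuity of $t\mapsto e_p(t)$.
As $\phi$ stays in $K$, it eventually lies in $\attr$.
\end{proof}

\begin{remark}\label{rem:exit}
The errors are bounded away from zero on $U$.
Part~(a) therefore shows that, under~\eqref{eq:lip} and~\eqref{eq:dwell}, \emph{no} maximal solution satisfies the hypothesis of~(b).
To quantify this, let $\etamax<k_1$ and suppose that a solution stays in $U$ up to time $t^*$.
Every input set by~\eqref{eq:jump} before $t^*$ has norm at least $k_1\min\{1,\gamma k_1/\tilde\nu\}=\etamax$.
The derivation of~\eqref{eq:descent} applies on $(T,t^*)$ and gives $\dot\ell\le-M\gamma k_1\etamax$ almost everywhere there.
By~\eqref{eq:cost},
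\[
t^*\le T+\frac{k_1d^2}{\etamax^2\,\tilde\nu}.
\]
Leaving $U$ need not mean entering $\attr$, since one small error is enough to leave $U$.
\hfill$\triangle$
\end{remark}

\section{Example}
The hypothesis of Theorem~\ref{thm:main}(a) can hold for solutions that start outside $\attr$.
Take $\wspc=[-1,1]$, $\varphi\equiv1$, $N=2$, $\nu<1/2$, and $\etamax=k_1/2$, so that $\gamma=\tilde\nu/(2k_1)$.
For $x_1<x_2$, the centroids are $(x_1+x_2)/4\mp1/2$.
Thus $L_p=\sqrt2/4$, and~\eqref{eq:dwell} holds with $T_1^p=T_2^p=h\triangleq2\gamma/3$.
Start from $x_2=-x_1\in(0,1/2-\nu)$, $\tau_p=h$, and $\eta_p=k_1\sat(e_p,\tilde\nu)$.
This state lies in $\Phi\setminus\attr$.

The motion is symmetric, with $e_2=-e_1=1/2-x_2$.
If $e_2=a>0$ at the start of a hold interval, then $0<v\le k_1a/\tilde\nu=a/(2\gamma)$.
Throughout that interval,
\[
e_2\ge a-hv\ge(2\gamma-h)v\ge\gamma v>0.
\]
By induction, $x_2$ increases and stays below $1/2$.
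The sampled errors decrease, so no jump increases $v$.
Hence the solution remains in $W$.

\section{Conclusion}
On $W$, the Lipschitz bound and the dwell-time condition limit how far a tracking error can turn between two samples.
Together with Lloyd's comparison, this proves the theorem of~\cite{ZPH} with a weaker confinement hypothesis and a stronger conclusion.
Confinement to $W$, like confinement to $U$, is an assumption on the trajectory.
We do not claim that $W$ is invariant, and we do not settle whether~\eqref{eq:lip} and~\eqref{eq:dwell} alone force every maximal solution starting in $\Phi$ to converge to $\attr$.

\end{document}
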